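# Scratch games with unknown segmentation: one policy for every partition and every budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A scratch game is a bandit arm with a finite stock of tickets, drawn without replacement. In applications, the games come from a segmentation of the tickets that has to be chosen before anything is known about them. We show that this choice can be avoided. Suppose that $N$ tickets with arbitrary values in $[0,1]$ lie on a line, or at the leaves of any tree. We give a polynomial-time policy that knows only $N$. With high probability, at every time and for every segmentation into consecutive games of sizes $N_1,\dots,N_K$, its regret is $O(\log^{5/2}N\cdot\sum_i\sqrt{N_i})$. This is optimal up to the logarithmic factor. Unless one game dominates the sum, a player who is told the segmentation cannot guarantee more than a logarithmic improvement uniformly in time. With replacement, ignorance of the segmentation costs a polynomial factor. We also obtain a policy for finite continuum-armed bandits that adapts to smoothness, margin and budget at once.

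**Keywords:** Multi-armed bandits, drawing without replacement, model selection, tree-structured data

## 1. Introduction

In a classical bandit problem, an arm can be played as often as the player likes. Féraud and Urvoy (2012) introduced scratch games, in which each arm holds finitely many tickets and each ticket is used once. They sought a policy that is efficient at all times, and asked whether a player can profit from the absence of replacement. Their policy UCBWR does so by narrowing the confidence intervals of UCB1. It must, however, be told what the games are. Does the player need to know this?

The question matters in the applications that motivated the model. In advertising or emailing, a ticket is a customer and a game is a segment drawn up by the operator. A coarse segmentation mixes good customers with bad ones. A fine one spends the budget on exploration. The right resolution depends on the unknown rewards and on the budget, and it varies across the population. Féraud and Urvoy close their paper by pointing to tree-structured data with very unbalanced nodes. There, every pruning of the tree defines a different scratch problem.

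In this paper we show that one policy solves all these problems together. It never receives a segmentation, and it makes no statistical assumption on the tickets. Its regret against each segmentation is $\sum_i\sqrt{N_i}$, up to logarithms, at all times (Theorem 1). We prove lower bounds that match up to logarithms, and we show that no policy has this property when tickets are replaced (Theorem 2). Non-replacement therefore brings an advantage of polynomial size. We end with an application to rewards of unknown smoothness.

## 2. Related works

**Finite inventories.** Féraud and Urvoy (2012) base their index on the inequality of Serfling (1974). Féraud and Urvoy (2013) add adversarial rewards and unknown starting dates. Budgets on arms are also studied by Slivkins (2013) and, through dual prices, by Badanidiyuru et al. (2013). In these works the arms are given.

Gaucher (2020) considers items with covariates in $[0,1]^d$, each usable once. For Lipschitz means, a linear margin condition and a budget proportional to $N$, she obtains regret $\tilde O(N^{d/(d+2)})$. Her grid is tuned to these assumptions.

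**Hierarchies of arms.** UCT (Kocsis and Szepesvári, 2006) and HOO (Bubeck et al., 2011) explore trees with replacement. In that setting, adaptation to unknown smoothness has a polynomial cost (Locatelli and Carpentier, 2018; Hadiji, 2019). Theorem 2(c) is a simple instance of their argument.

**Switching bandits.** Auer et al. (2019), Wei and Luo (2021) and Suk and Kpotufe (2022) adapt to an unknown number of changes in stochastic rewards, by launching random probes at all scales. The closest result is due to Zhang (2026), who adapts to the number of switches against an oblivious adversary. His algorithm raises its learning rate once its probes have earned enough credit.

If a price per ticket were given, one could sweep the line with Zhang's algorithm, using the two actions "scratch" and "skip". The expected regret on the profit would be $O(\sqrt{KN}\log^4N)$. Our theorem goes beyond this in three ways:

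- No price or budget is given. A single order of scratching must be good for all of them, whereas sweeps at different prices need not scratch nested sets.
- The quantity $\sum_i\sqrt{N_i}$ can be smaller than $\sqrt{KN}$ by a factor of order $N^{1/4}$. This sharper form is what gives adaptation to the margin.
- The bound holds with high probability for all segmentations together.

We borrow multi-scale probing from this literature, and our activation rule is similar in spirit to Zhang's credit. We also use a tree penalty like that of Scott and Nowak (2006), and the monotonicity argument of Topkis (1978).

## 3. Problem setup: scratch games with unknown segmentation

A *roll* is a sequence of ticket values $y_1,\dots,y_N\in[0,1]$, with $N\ge2$. It is fixed before play and is otherwise arbitrary. At each step the player chooses an unscratched position, observes its value and collects it. Let $G(t)$ be the gain after $t$ steps.

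A *segmentation* $\mathcal P$ is a partition of $[N]$ into intervals $I_1,\dots,I_K$, called games. Game $i$ has size $N_i$ and mean value $\mu_i$. Put
$$\|\mathcal P\|=\sum_{i=1}^K\sqrt{N_i},\qquad\text{so that}\qquad \sqrt N\le\|\mathcal P\|\le\sqrt{KN}.$$
The optimal static policy of Féraud and Urvoy knows the means and exhausts the games in decreasing order of mean. Its expected gain, and our regret against it, are
$$OS_{\mathcal P}(t)=\max\Big\{\sum_i x_i\mu_i:\ 0\le x_i\le N_i,\ \sum_ix_i=t\Big\},\qquad R_{\mathcal P}(t)=OS_{\mathcal P}(t)-G(t).$$
We want one policy for which $R_{\mathcal P}(t)$ is small for all $\mathcal P$ and all $t$.

This setup includes trees. If the tickets are the leaves of a rooted tree, of any depth and any degrees, list them in depth-first order. Every pruning is then a segmentation.

For a *price* $\theta\in[0,1]$, the *profit* of a set $X$ of tickets is
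$$S(X)=S^\theta(X)=\sum_{a\in X}(y_a-\theta).$$
Since $x_i(\mu_i-\theta)\le S^\theta(I_i)^+$, every price gives the bound
$$OS_{\mathcal P}(t)\le\theta t+\sum_iS^\theta(I_i)^+.\tag{1}$$

## 4. A bandit algorithm for all segmentations

The policy lowers the price from 1 to 0. At each price it scratches the regions that look profitable, and it probes others at random. A region receives more probes only after it has shown enough profit to pay for them.

We may assume that $N=2^n$ with $n\ge2$. Otherwise, append at most $N$ dummy tickets of value 0 and skip them when they are selected. Skipping can only increase $G(t)$. Treating the dummies as one more game does not decrease $OS_{\mathcal P}(t)$, and at most doubles $\|\mathcal P\|$.

A *node* is a dyadic interval of $[N]$. Let $\mathcal D$ be the binary tree of all nodes, and let $\mathcal D_v$ be the set of nodes contained in $v$, including $v$. Put
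$$A=2^{14},\qquad T_v=n^{3/2}\sqrt{|v|},\qquad \varepsilon_h(v)=2^h+2\sqrt{n2^h|v|}\quad(1\le h\le n).$$

**Layers.** Run a knockout tournament among the tickets along $\mathcal D$, deciding each match by a fair coin. The layer $L_h$ consists of the tickets eliminated at nodes of size $2^h$. The layers are disjoint. For fixed $h$, the layer $L_h$ contains one uniform ticket from each node of size $2^h$, independently across these nodes. Define the estimate
$$S_h(X)=2^hS(X\cap L_h).$$

**Markings.** A *marking* is a set $\sigma\subseteq\mathcal D$. It selects the set $X(\sigma)$ of tickets whose leaves are marked. Let $\partial_v\sigma$ be the set of nodes in $\mathcal D_v$ whose status, marked or unmarked, differs from that of their parent. In this definition, the parent of $v$ always counts as unmarked. The penalized profit of $\sigma$ in $v$ is
$$V_h(\sigma,v)=S_h(X(\sigma)\cap v)-6\sum_{w\in\partial_v\sigma}\varepsilon_h(w).$$

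**Probes.** At the start, each node $c$ draws an independent uniform variable $U_c\in(0,1)$. The policy maintains a growing set of *active* nodes, which contains the root. The *tolerance* of $c$ is $\tau_c=U_cT_v$, where $v$ is the smallest active node containing $c$. Roughly, it is the profit that the policy accepts to miss in $c$. It is enforced by the bonus
$$b_h(c)=(7\varepsilon_h(c)-\tau_c)^+\,\mathbf 1\{\tau_c\le|c|\}.$$
Write $b_h(\sigma)=\sum_{c\in\sigma}b_h(c)$, and define
$$F_h(\sigma)=V_h(\sigma,[N])+b_h(\sigma).$$
This is an additive function minus a cut function of the tree. It is therefore supermodular:
$$F_h(\sigma\cup\sigma')+F_h(\sigma\cap\sigma')\ge F_h(\sigma)+F_h(\sigma').$$
In particular, among the subsets of any given marking, $F_h$ has a largest maximizer.

> **Initialization:** draw the layers and the $U_c$, set $\theta=1$, and activate the root.
>
> **Repeat the following round.**
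>
> 1. Compute the tolerances and set $\sigma_n=\mathcal D$.
> 2. For $h=n,\dots,1$:
>    - Scratch the unscratched tickets of $X(\sigma_h)\cap L_h$ in uniformly random order. This is a *batch*.
>    - If $h\ge2$, let $\sigma_{h-1}$ be the largest maximizer of $F_h$ among the subsets of $\sigma_h$.
> 3. For each node, compute $\pi(v)=\max_{\sigma\subseteq\sigma_2}V_2(\sigma,v)$. Activate every $v$ with $\pi(v)\ge AnT_v$.
> 4. If no new node was activated, lower $\theta$ by $1/N$, or leave the loop if $\theta$ is already 0.
>
> **Finally,** scratch the remaining tickets in any order.

*Figure 1: The policy SFE (self-financed exploration).*

The maximizations use only tickets that have already been scratched. Each is a dynamic program on the tree and takes $O(N)$ operations. There are at most $3N$ rounds, so the policy takes $O(N^2\log N)$ operations in all.

**Theorem 1.** *There is an absolute constant $C$ such that, for every roll, with probability at least $1-1/N$, the policy SFE satisfies*
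$$R_{\mathcal P}(t)\le C\log^{5/2}N\ \sum_{i=1}^K\sqrt{N_i}$$
*simultaneously for all segmentations $\mathcal P$ and all $t\le N$.*

The proof uses five lemmas. The two central ones say that the policy never loses much in any node (Lemma 4), and that one successful probe starts a cascade that finds almost all the available profit (Lemma 5).

We measure the cost of probing by
$$\varphi_c(\tau)=\mathbf 1\{\tau\le|c|\}\sum_{h=1}^n2^{-h}(7\varepsilon_h(c)-\tau)^+,\qquad B_v=\sum_{c\in\mathcal D_v}\varphi_c(U_cT_v).$$
The function $\varphi_c$ is nonincreasing. We also write
$$\eta(v)=\sum_{h=1}^n2^{-h}\varepsilon_h(v)\le n+5\sqrt{n|v|}\le6T_v .$$

**Lemma 1.** *With probability at least $1-1/(2N)$, for all $v$, $h$ and $\theta$,*
$$|S_h(v)-S(v)|\le\varepsilon_h(v)\qquad\text{and}\qquad B_v\le AT_v/4.\tag{2}$$

**Proof.** If $|v|<2^h$, both $S_h(v)$ and $S(v)$ lie in $[-2^h\theta,2^h(1-\theta)]$, so they differ by at most $2^h$. If $|v|\ge2^h$, their difference does not depend on $\theta$. It is a sum of $|v|/2^h$ independent centered variables, each with range at most $2^h$. By Hoeffding's inequality, it exceeds $\varepsilon_h(v)$ in absolute value with probability at most $2e^{-8n}$. The union over the at most $2Nn$ pairs $(v,h)$ has probability at most $1/(4N)$.

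For the second bound, first note that $\varphi_c\le7\eta(c)$. Next, put $x_h=2^{-h/2}$. For $\tau\le|c|$,
$$\varphi_c(\tau)\le7n+\sum_h\big(14\sqrt{n|c|}\,x_h-\tau x_h^2\big)^+\le\frac{700\,n|c|}{\tau}.$$
Indeed, only terms with $x_h\le14\sqrt{n|c|}/\tau$ contribute, and these $x_h$ sum to at most $2+\sqrt2$ times this threshold. Splitting the expectation at $U_c=1/N$ gives
$$\mathbb E\varphi_c(U_cT_v)\le\frac{42T_v}{N}+\frac{700\,n^2|c|}{T_v}.$$
Since $|\mathcal D_v|\le2N$ and $\sum_{c\in\mathcal D_v}|c|\le2n|v|$, we obtain $\mathbb EB_v\le1484\,T_v$.

If $|v|<n$, then $B_v\le2|v|\cdot42n\le84T_v$ always. Otherwise, the terms of $B_v$ are independent and lie in $[0,m]$, where $m=42\sqrt{n|v|}$. The inequality $e^x\le1+2x$ on $[0,1]$ gives $\mathbb Ee^{B_v/m}\le e^{2\mathbb EB_v/m}$. Hence, except with probability $e^{-4n}$,
$$B_v\le2\,\mathbb EB_v+4nm\le3136\,T_v\le AT_v/4.$$
Finally, $2Ne^{-4n}\le1/(4N)$. ∎

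From now on we assume (2).

**Lemma 2.** *From one round to the next, each marking $\sigma_h$, each bonus $b_h(c)$ and each value $\pi(v)$ can only increase.*

**Proof.** Tolerances decrease, so bonuses increase. The price does not increase. Thus, with primes denoting the later round, $F_h'-F_h$ is additive with nonnegative coefficients.

We use downward induction on $h$, starting from $\sigma_n=\sigma_n'$. Suppose that $\sigma_h\subseteq\sigma_h'$, and put $\sigma=\sigma_{h-1}$ and $\sigma'=\sigma_{h-1}'$. Then
$$F_h'(\sigma\cup\sigma')-F_h'(\sigma')\ge F_h'(\sigma)-F_h'(\sigma\cap\sigma')\ge F_h(\sigma)-F_h(\sigma\cap\sigma')\ge0.$$
Since $\sigma'$ is the largest maximizer, $\sigma\subseteq\sigma'$. The claim for $\pi$ follows because both $V_2$ and $\sigma_2$ increase. ∎

Consequently, between batches, the scratched part of $L_h$ is exactly $X(\sigma_h)\cap L_h$, where $\sigma_h$ comes from the last round that processed this layer. By the definition of $V_h$, its profit in a node $v$ satisfies
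$$S(X(\sigma_h)\cap L_h\cap v)\ge2^{-h}V_h(\sigma_h,v).\tag{3}$$
This holds at the price of that round. The left side only grows when the price falls.

We record three more facts, each valid within any round.

*Passing to a denser layer.* Let $s_w=1$ if $w\in\sigma$, and $s_w=-1$ otherwise. Telescoping along the path from $v$ to a leaf gives $\mathbf 1_{X(\sigma)\cap v}=\sum_{w\in\partial_v\sigma}s_w\mathbf 1_w$. Hence
$$V_h(\sigma,v)=\sum_{w\in\partial_v\sigma}\big(s_wS_h(w)-6\varepsilon_h(w)\big).\tag{4}$$
For $h\ge2$ we have $7\varepsilon_{h-1}\le7\varepsilon_h/\sqrt2\le5\varepsilon_h$. So (2) gives
$$s_wS_h(w)-6\varepsilon_h(w)\le s_wS(w)-5\varepsilon_h(w)\le s_wS_{h-1}(w)-6\varepsilon_{h-1}(w).\tag{5}$$
In particular, $V_h\le V_{h-1}$.

*Local optimality.* For $h\ge2$ and any $\rho\subseteq\sigma_h\cap\mathcal D_v$,
$$V_h(\sigma_{h-1},v)+b_h(\sigma_{h-1}\cap\mathcal D_v)\ge V_h(\rho,v)+b_h(\rho)-12\varepsilon_h(v)\mathbf 1\{v\in\sigma_{h-1}\setminus\rho\}.\tag{6}$$
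To see this, fix the marks outside $\mathcal D_v$. Up to a constant, $F_h(\sigma)$ then equals $V_h(\sigma,v)+b_h(\sigma\cap\mathcal D_v)$, plus the term $12\varepsilon_h(v)\mathbf 1\{v\in\sigma\}$ if $v$ has a marked parent. Now compare $\sigma_{h-1}$ with the feasible marking $(\sigma_{h-1}\setminus\mathcal D_v)\cup\rho$.

*Superadditivity.* The empty marking shows that $\pi\ge0$. If $w_1,\dots,w_k$ are disjoint nodes in $\mathcal D_v$, then
$$\pi(v)\ge\pi(w_1)+\dots+\pi(w_k).\tag{7}$$
For this, use an optimal marking in each $\mathcal D_{w_i}$ and leave all other nodes unmarked.

**Lemma 3.** *In any round in which $\tau_c\le|c|$, we have for all $h$*
$$V_h(\sigma_h,c)\ge S(c)-\tau_c-7\varepsilon_h(c).$$

**Proof.** We prove the following by downward induction on $h$. Together with (2), it implies the lemma.

- (i) If $c\in\sigma_h$, then $V_h(\sigma_h,c)\ge S_h(c)-6\varepsilon_h(c)$.
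- (ii) If $c\notin\sigma_h$, then $V_h(\sigma_h,c)\ge S(c)-\tau_c$.

For $h=n$, (i) is an equality. For $h\ge2$, take $\rho=\sigma_h\cap\mathcal D_c$ in (6). Since $\sigma_{h-1}\subseteq\sigma_h$, we get
$$V_h(\sigma_{h-1},c)\ge V_h(\sigma_h,c)+b_h(c)\mathbf 1\{c\in\sigma_h\setminus\sigma_{h-1}\}.\tag{8}$$

Suppose that $c\in\sigma_{h-1}$. By (i) and (8), the terms with $w\ne c$ in the expansion (4) of $V_h(\sigma_{h-1},c)$ have a nonnegative sum. By (5), the same is true of $V_{h-1}(\sigma_{h-1},c)$. This is (i) for $h-1$.

Suppose that $c\in\sigma_h\setminus\sigma_{h-1}$. The right side of (8) is at least $S(c)-7\varepsilon_h(c)+b_h(c)\ge S(c)-\tau_c$. If instead $c\notin\sigma_h$, it is at least $S(c)-\tau_c$ by (ii). In both cases, $V_{h-1}\ge V_h$ gives (ii) for $h-1$. ∎

**Lemma 4.** *Let $Z$ be the set of scratched tickets at the start or at the end of a batch. At the price of that batch, every node $v$ satisfies $S(Z\cap v)\ge-AT_v$.*

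**Proof.** Layer $n$ has a single ticket, so it contributes at least $-1$. For $h<n$, in any round, (5) and (6) give
$$V_h(\sigma_h,v)\ge\max_{\rho\subseteq\sigma_{h+1}}V_{h+1}(\rho,v)-b_{h+1}(\mathcal D_v)-12\varepsilon_{h+1}(v).$$
The maximum is nonnegative, and for $h=1$ it equals $\pi(v)$.

Let $\pi^-$ denote the values of $\pi$ in the previous round, with $\pi^-=0$ during the first round. Each layer was last processed in the current or the previous round, or else is untouched and contributes 0. Summing (3) over the layers and using Lemma 2, we obtain
$$S(Z\cap v)\ge\tfrac12\pi^-(v)-2\sum_{c\in\mathcal D_v}\varphi_c(\tau_c)-24\eta(v)-1,\tag{9}$$
where the $\tau_c$ are the current tolerances.

For $c\in\mathcal D_v$, the smallest active node containing $c$ either lies strictly inside $v$ or contains $v$. In the second case $\tau_c\ge U_cT_v$. Therefore
$$\sum_{c\in\mathcal D_v}\varphi_c(\tau_c)\le B_v+\sum_{w\subsetneq v,\ w\text{ active}}B_w.$$
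Each $w$ in this sum was activated in an earlier round, so $B_w\le AT_w/4\le\pi^-(w)/(4n)$. These nodes have at most $n$ different sizes, and distinct nodes of one size are disjoint. By (7), the sum over $w$ is at most $\pi^-(v)/4$.

The terms in $\pi^-(v)$ thus cancel in (9), which leaves
$$S(Z\cap v)\ge-AT_v/2-144T_v-1\ge-AT_v.\qquad∎$$

**Lemma 5.** *Fix a price $\theta\in\{0,1/N,\dots,1\}$ and a partition $\mathcal Q$ of $[N]$ into nodes. There is a deterministic subfamily $\mathcal G\subseteq\mathcal Q$ with*
$$\sum_{c\in\mathcal G}S(c)\ge\sum_{c\in\mathcal Q}\big(S(c)^+-11AnT_c\big),\tag{10}$$
*and there is an event of probability at least $1-2Ne^{-An/2}$ with the following property. If this event and (2) hold, then $\tau_c\le T_c\le|c|$ for all $c\in\mathcal G$, in the last round at price $\theta$ and in all later rounds.*

**Proof.** Call the members of $\mathcal Q$ cells. Let $\mathcal T$ be the tree formed by the cells and their ancestors. The values of $T$ at the two children of a node $v$ sum to $\sqrt2\,T_v$. Summing over the internal nodes of $\mathcal T$ gives $(\sqrt2-1)\sum_{v\in\mathcal T\setminus\mathcal Q}T_v\le\sum_{c\in\mathcal Q}T_c$. Hence
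$$\sum_{v\in\mathcal T}T_v\le(2+\sqrt2)\sum_{c\in\mathcal Q}T_c.$$

*Choice of $\mathcal G$.* Start with all cells of positive profit. For $v\in\mathcal T$, let $g(v)$ be the total profit of the remaining cells in $v$. While some $v$ has $0<g(v)<3AnT_v$, delete all remaining cells in $v$. Each node is used at most once, so the final family $\mathcal G$ satisfies (10). Moreover,
$$g(v)>0\quad\Longrightarrow\quad g(v)\ge3AnT_v.\tag{11}$$

*The event.* Require that each $v\in\mathcal T$ with $g(v)>0$ contain a cell $c\in\mathcal G$ with $U_c\le S(c)/(6T_v)$. For a given $v$, this fails with probability at most $\exp(-g(v)/(6T_v))\le e^{-An/2}$.

*The cascade.* Consider the last round at price $\theta$. It activates no new node, so every $v$ with $\pi(v)\ge AnT_v$ is already active. Say that $c\in\mathcal G$ is *found* if $\tau_c\le S(c)/4$ in this round. We have two observations.

- (a) If $g(v)>0$, and $v$ or its parent is active, then $v$ contains a found cell. Indeed, the cell supplied by the event has $\tau_c\le U_c\sqrt2\,T_v\le S(c)/4$.
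- (b) A found cell has $\pi(c)\ge S(c)/2$. Indeed, $\tau_c\le|c|$, so Lemma 3 gives $\pi(c)\ge\frac34S(c)-7\varepsilon_2(c)$. By (11), $7\varepsilon_2(c)\le56T_c\le S(c)/4$.

We claim that if $v\in\mathcal T$ contains one found cell, then all cells of $\mathcal G$ in $v$ are found. We use induction on $|v|$, the case $v\in\mathcal Q$ being trivial.

Otherwise, let $w$ be a child of $v$ that contains a found cell, and let $w'$ be the other child. By induction, all cells of $\mathcal G$ in $w$ are found. By (7), (b) and (11),
$$\pi(v)\ge g(w)/2\ge\frac{3}{2\sqrt2}AnT_v\ge AnT_v.$$
So $v$ is active. If $g(w')>0$, then $w'$ contains a found cell by (a), and the induction hypothesis applies to $w'$. This proves the claim.

The root is active, so (a) and the claim show that all cells of $\mathcal G$ are found. By (b) and (11), each of them is active. From this round on, therefore, $\tau_c\le T_c\le S^\theta(c)\le|c|$. ∎

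**Proof of Theorem 1.** For each price on the grid, define
$$W(\theta)=\max_{\mathcal Q}\sum_{c\in\mathcal Q}\big(S^\theta(c)^+-12AnT_c\big),$$
where $\mathcal Q$ ranges over the partitions of $[N]$ into nodes. Fix a maximizer $\mathcal Q_\theta$. It depends only on the roll and on $\theta$. Apply Lemma 5 to the $N+1$ pairs $(\theta,\mathcal Q_\theta)$. All the resulting events hold, except with probability at most $1/(4N)$.

*At the ends of a batch.* Let $Z$ be the scratched set at the start or the end of a batch of price $\theta<1$. Put $\theta'=\theta+1/N$, and let $\mathcal G$ be the family given by Lemma 5 for $(\theta',\mathcal Q_{\theta'})$.

Every layer was last processed in the last round at price $\theta'$, or later. So for $c\in\mathcal G$, Lemma 3 and (3) give
$$S^\theta(Z\cap c)\ge\sum_{h=1}^n2^{-h}\big(S^{\theta'}(c)-T_c-7\varepsilon_h(c)\big)\ge S^{\theta'}(c)-1-43T_c\ge S^{\theta'}(c)-AT_c.$$
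For the other cells of $\mathcal Q_{\theta'}$, Lemma 4 gives $S^\theta(Z\cap c)\ge-AT_c$. Summing over all cells and using (10),
$$S^\theta(Z)\ge W(\theta')\ge W(\theta)-1.$$
At $\theta=1$, no cell has positive profit, and Lemma 4 alone gives $S^\theta(Z)\ge W(1)$. Thus, at both ends of every batch,
$$G(t)\ge\theta t+W(\theta)-1.\tag{12}$$
After the last round, (12) remains true with $\theta=0$, because $G$ is nondecreasing.

*Inside a batch.* The right side of (12) is affine in $t$, so it also bounds the linear interpolation of $G$ between the ends of the batch. The batch is scratched in uniformly random order. A sum of $k$ draws without replacement from values in $[0,1]$ falls more than $x$ below its mean with probability at most $e^{-2x^2/k}$ (Hoeffding, 1963).

Apply this with $x=2\sqrt{nN}$, conditionally on the past, to each prefix of each of the at most $N$ nonempty batches. The total failure probability is at most $N^2e^{-8n}\le1/(4N)$. Altogether, with probability at least $1-1/N$, for every $t$ there is a grid price $\theta$ such that
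$$G(t)\ge\theta t+W(\theta)-1-2\sqrt{nN}.$$

*Conclusion.* Let $\mathcal P$ be any segmentation. Split each game $I_i$ into the maximal nodes that it contains. There are at most two of each size, so the square roots of their sizes sum to at most $7\sqrt{N_i}$. Splitting does not decrease the sum of the positive parts of the profits. Hence
$$W(\theta)\ge\sum_iS^\theta(I_i)^+-84An^{5/2}\|\mathcal P\|.$$
By (1),
$$R_{\mathcal P}(t)\le84An^{5/2}\|\mathcal P\|+1+2\sqrt{nN}\le85An^{5/2}\|\mathcal P\|.\qquad∎$$

The theorem also covers dynamic benchmarks.

**Corollary 1.** *On the event of Theorem 1, for every $\mathcal P$ and $t$, the gain of SFE is at least the value of any $t$ tickets that form an initial piece of each game, minus $\sqrt2\,C\log^{5/2}N\,\|\mathcal P\|$.*

**Proof.** Cut each game at the end of its piece. The resulting segmentation $\mathcal P'$ satisfies $\|\mathcal P'\|\le\sqrt2\|\mathcal P\|$, and $OS_{\mathcal P'}(t)$ is at least the value of the pieces. ∎

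Drawing from an urn without replacement amounts to shuffling it once and reading it in order. In the urn model of Féraud and Urvoy, SFE therefore competes with every dynamic policy that knows the games and their contents, and even with one that foresees the draws.

## 5. Lower bounds and an application

### 5.1. Optimality, and the role of non-replacement

**Theorem 2.**

*(a) Let $\mathcal P$ have game sizes $N_1\ge\dots\ge N_K$, with $K\ge2$. There is a time $t$ such that every policy, even one that knows $\mathcal P$ and $t$, has on some roll*
$$\mathbb ER_{\mathcal P}(t)\ge\frac1{12}\sum_{i\ge2}\sqrt{N_i}.$$

*(b) Let $K\ge3$ and $1\le t\le N/16$. For every policy, even one that knows $K$ and $t$, there are a roll and a segmentation with at most $K$ games such that*
$$\mathbb ER_{\mathcal P}(t)\ge\frac1{200}\min\{t,\sqrt{KN}\}.$$

*(c) Suppose that tickets are put back after each draw, so that the optimal static gain is $t\max_i\mu_i$. Let $N=8^q$ with $q\ge1$, and let $t=N/2$. For every policy there is a roll on which its expected regret is at least $N^{2/3}/8$ against the segmentation into 2 equal games, or at least $N/8$ against the segmentation into $N^{2/3}$ equal games.*

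Part (a) matches Theorem 1 for each segmentation, up to the logarithm and the term of the largest game. Regret never exceeds $t$, so part (b) shows that SFE is minimax up to logarithms for all $K\ge3$ and all $t\le N/16$ together. This includes the regime $t\ll N$.

In part (c), a player who knew the segmentation would have regret $O(\sqrt{KN})$ (Audibert and Bubeck, 2010). This is $O(N^{1/2})$ in the first case and $O(N^{5/6})$ in the second. Ignorance thus costs a factor of order at least $N^{1/6}$ with replacement. Without replacement, for the same two segmentations and the same $t$, it costs $O(\log^{5/2}N)$. The reason for the difference is that, without replacement, a game that is hard to find is also small, so the benchmark can earn little from it.

**Proof.** (a) Let the tickets be independent fair coins, and let $t=\sum_jN_{2j}$. Every policy has expected gain $t/2$. Taking $N_{2j}$ tickets from the better of games $2j-1$ and $2j$ shows that
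$$OS_{\mathcal P}(t)\ge\sum_jN_{2j}\max(\mu_{2j-1},\mu_{2j}).$$
A sum of $m$ independent random signs has mean absolute value at least $\sqrt{m/2}$ (Szarek, 1976). By Jensen's inequality in $\mu_{2j-1}$, the average regret is therefore at least
$$\sum_jN_{2j}\,\mathbb E(\mu_{2j}-\tfrac12)^+\ge\sum_j\frac{\sqrt{N_{2j}}}{4\sqrt2}\ge\frac1{8\sqrt2}\sum_{i\ge2}\sqrt{N_i}.$$

(b) Put
$$k=\min\{t,\lfloor(K-1)/2\rfloor\},\quad m=\lfloor t/k\rfloor,\quad J=\lfloor N/t\rfloor,\quad\Delta=\min\Big\{\tfrac14,\tfrac18\sqrt{kJ/t}\Big\}.$$
Then $t/2\le km\le t$ and $J\ge16$. Choose $kJ$ disjoint intervals of length $m$, indexed by $(i,j)\in[k]\times[J]$.

Independently for each $i$, with probability $1/2$ plant nothing, and otherwise plant one interval $(i,j)$ with $j$ uniform. Given these choices, tickets are independent Bernoulli variables, with mean $\frac12+\Delta$ in planted intervals and $\frac12$ elsewhere. The planted intervals and the gaps around them form a segmentation $\mathcal P$ with at most $2k+1\le K$ games. It satisfies $\mathbb E\,OS_{\mathcal P}(t)\ge t/2+\Delta km/2$.

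Let $z_{ij}\le m$ be the number of tickets scratched in $(i,j)$ by time $t$. Let $\nu_{ij}$ be its expectation given that nothing is planted for $i$. Then $\sum_{i,j}\nu_{ij}\le2t$.

By the chain rule, the Kullback–Leibler divergence of the history under "nothing is planted for $i$" from the history under "$(i,j)$ is planted" is at most $4\Delta^2\nu_{ij}$. Pinsker's inequality gives
$$\mathbb E[z_{ij}\mid(i,j)\text{ planted}]\le\nu_{ij}+m\Delta\sqrt{2\nu_{ij}}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb EG(t)-\frac t2\le\frac{\Delta}{2J}\big(2t+2m\Delta\sqrt{kJt}\big)\le\frac{\Delta km}{4}.$$
The average regret is therefore at least $\Delta t/8=\min\{t/32,\sqrt{kJt}/64\}$. The claim follows because $Jt\ge N/2$, and either $k=t$ or $k\ge K/4$.

(c) Put $K=N^{2/3}$. Give value $1/2$ to the left half of the roll and value 0 to the right half. Suppose that the expected regret against the two halves is less than $K/8$. The policy then makes fewer than $K/4$ draws in the right half on average. So one of the $K/2$ small games in that half is never touched with probability at least $1/2$.

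Change the values in this game to 1. The probability that it is never touched is unchanged, and on that event the regret is at least $t/2$. The regret is never negative, so its expectation is at least $t/4=N/8$. ∎

### 5.2. Rewards of unknown smoothness

In the model of Gaucher (2020), the tickets have observed covariates $x_1,\dots,x_N$, independent and uniform on $[0,1]^d$. Given the covariates, $y_a\in[0,1]$ has mean $f(x_a)$. The oracle collects the $t$ largest values $f(x_a)$. We order the tickets so that those in each dyadic cube form an interval, and run SFE. Let $\lambda$ denote Lebesgue measure.

**Corollary 2.** *Suppose that $|f(x)-f(x')|\le H\|x-x'\|_\infty^\alpha$, with $0<\alpha\le1$. Let $t\le N$, and let $\theta\in[0,1]$ satisfy $\lambda(f>\theta)\le t/N\le\lambda(f\ge\theta)$. Suppose that $\lambda(|f-\theta|\le\delta)\le M\delta^\beta$ for all $\delta>0$, with $\beta\ge0$. Then the expected regret of SFE against the oracle at time $t$ is*
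$$O\big(N^\gamma\log^{7/2}N\big),\qquad\gamma=\max\Big\{\frac12,\ 1-\frac{\alpha(1+\beta)}{2\alpha+d}\Big\}.$$
*The implied constant depends only on $d,\alpha,\beta,H,M$.*

The policy knows none of $\alpha,\beta,H,M,t$. For $\alpha=\beta=1$ and $d\ge2$, it attains the exponent $d/(d+2)$ of Gaucher's tuned policy. For $d=1$, her tuned exponent $1/3$ is better than ours.

**Proof.** Let $J=\lceil\log_2N/(2\alpha+d)\rceil$. Starting from the unit cube, split each dyadic cube of side greater than $2^{-J}$ on which $f$ takes the value $\theta$. The final cubes induce a segmentation $\mathcal P$.

A cube of side $2^{-j}$ on which $f$ takes the value $\theta$ lies in $\{|f-\theta|\le H2^{-j\alpha}\}$. Such cubes have total volume $O(2^{-j\alpha\beta})$. Hence there are $O(2^{j(d-\alpha\beta)})$ final cubes of side $2^{-j}$. By Jensen's inequality,
$$\mathbb E\|\mathcal P\|=O\Big(\sum_{j=0}^J2^{j(d-\alpha\beta)}\sqrt{N2^{-jd}}\Big)=O(N^\gamma\log N).$$

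Choose a set $\Omega$ of measure $t/N$ with $\{f>\theta\}\subseteq\Omega\subseteq\{f\ge\theta\}$. On each final cube $c$, put $p(x)=\lambda(\Omega\cap c)/\lambda(c)$. The number $t'=\sum_ap(x_a)$ has mean $t$ and variance at most $N$. As a function of a real argument, $OS_{\mathcal P}$ is 1-Lipschitz, and $OS_{\mathcal P}(t')\ge\sum_ap(x_a)y_a$. Therefore
$$\mathbb E\,OS_{\mathcal P}(t)\ge\theta t+N\int p\,(f-\theta)\,d\lambda-\sqrt N.$$

The expected gain of the oracle is at most $\theta t+N\int(f-\theta)^+d\lambda$. By continuity, the two integrands agree on every final cube where $f$ avoids $\theta$. The other final cubes have side $2^{-J}$, and their contribution to the difference of the gains is $O(N2^{-J\alpha(1+\beta)})=O(N^\gamma)$.

Finally, apply Theorem 1 conditionally on the covariates and the values. Its failure event adds at most 1 to the expected regret. ∎

## 6. Conclusion

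We have shown that a player of scratch games does not need to be given the games. One policy competes with every segmentation of a line, and hence with every pruning of a tree, at every budget and for arbitrary ticket values. Its regret is optimal up to logarithms, and the corresponding guarantee is impossible with replacement.

The result is theoretical. The constants are large, and we have not tested the policy on data. We do not know whether the factor $\log^{5/2}N$ can be removed. Nor do we know whether the theorem extends to several unrelated orderings of the same tickets, since Lemma 2 relies on a single hierarchy.
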